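# Exact Pareto Stationarity from Reused Data: Near-Optimal Sample Complexity for Balancing Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-aware optimizers for out-of-distribution (OOD) generalization reweight their objectives at every step according to the current loss values. These values are needed far more accurately than the gradients, and the best sample bound we know for the resulting nonconvex problem is $O(\epsilon^{-5})$. We show that $\tilde O(\epsilon^{-4})$ training examples suffice to find a point whose weighted population gradient has norm at most $\epsilon$ and whose weighted imbalance is at most $\epsilon^2$. This holds in any dimension, for up to $\epsilon^{-2}$ smooth objectives with bounded initial gap, loss fluctuations and gradient variance. Every algorithm needs $\Omega(\epsilon^{-4})$ examples on this class, even with two objectives. The main tool is a new way to reuse data. It answers $T$ adaptively chosen bounded statistical queries to accuracy $\alpha$ from $\tilde O(\alpha^{-2}+\sqrt T/\alpha)$ examples, in place of the standard $\tilde O(\sqrt T/\alpha^2)$. Our optimizer makes polynomially many passes, so the saving is in examples and not in loss evaluations.

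## 1 Introduction

OOD generalization is usually pursued by training on the empirical risk together with invariance penalties such as IRMv1 (Arjovsky et al., 2019) and V-REx (Krueger et al., 2021). Chen et al. (2023) argued that these objectives conflict, and that fixed penalty weights are an unreliable way to resolve the conflict. Their method, PAIR, seeks an *exact Pareto optimal* model, whose losses stand in a prescribed ratio. It reads the current losses at every step and reweights the gradients accordingly.

This puts a heavy load on the data. The losses must be accurate at every iterate, and every iterate depends on earlier estimates of the same losses. Chen et al. list loss estimation among the main limitations of their method. Their sample bound concerns an exact empirical solution over a finite hypothesis class, so it does not cover an iterative optimizer in high dimension. Stochastic optimization theory covers such optimizers by continually drawing fresh data, and loss estimation then dominates the cost. This leads to our question:

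> *Does keeping the objectives balanced throughout training require more data than checking the balance of one fixed model?*

Up to logarithmic factors, it does not. Checking the balance of one model to tolerance $\delta$ takes about $\delta^{-2}$ examples. For $m$ smooth objectives with bounded loss fluctuations and gradient variance, and for $\delta\ge\epsilon^2$, we find an $\epsilon$-stationary point with imbalance $\delta$ from

$$\tilde O\Big(n_{\rm grad}+\frac1{\delta^2}+\frac{\sqrt m}{\epsilon\delta}\Big)$$

examples (Theorem 4.1). Here $n_{\rm grad}$ is the usual cost of training on a single objective: $\epsilon^{-4}$, or $\epsilon^{-3}$ under mean-squared smoothness. The last term is at most $\delta^{-2}+m\epsilon^{-2}$. At the standard tolerance $\delta=\epsilon^2$, the bound is $\tilde O(\epsilon^{-4})$ for all $m\le\epsilon^{-2}$, which is optimal (Proposition 4.2).

The standard guarantee for data reuse is too weak to give this result, because it protects the whole sample from overfitting. We let most of the sample be overfitted. The data are split into a short cascade of pools, each about half as exposed as the one before. The first pool is reweighted to imitate the last, and the intermediate pools absorb the information that this leaks (Theorem 3.1).

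## 2 Background and related work

**Problem setup.** An example $\xi\sim P$ has a loss vector $\ell(\theta;\xi)\in\mathbb R^m$ at the parameter $\theta\in\mathbb R^d$. With several environments, an example consists of one data point from each. Let $L(\theta)=\mathbb E\,\ell(\theta;\xi)$ and

$$\Phi(\theta)=H(L(\theta)),$$

where $H$ is a known convex function that is 1-Lipschitz in $\|\cdot\|_\infty$. The learner receives $n$ independent examples. It may evaluate their losses and gradients repeatedly. Its *sample complexity* is $n$.

**Assumption 2.1.** For all $i$ and $\theta$:

- (A1) $\nabla L_i$ is 1-Lipschitz, and $\Phi(0)-\inf\Phi\le1$.
- (A2) $\nabla\ell_i(\theta;\xi)$ has mean $\nabla L_i(\theta)$, and $\mathbb E\|\nabla\ell_i(\theta;\xi)-\nabla L_i(\theta)\|^2\le1$.
- (A3) $|\ell_i(\theta;\xi)-\ell_i(\theta;\xi')|\le1$ for all $\xi,\xi'$.

Losses in $[0,1]$ satisfy (A3). We say that *mean-squared smoothness* holds if, in addition, $\mathbb E\|\nabla\ell_i(\theta;\xi)-\nabla\ell_i(\theta';\xi)\|^2\le\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

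Let $H^*$ be the convex conjugate of $H$ and $\mathcal B$ its domain. For weights $\beta\in\mathcal B$, define the *imbalance*

$$\Gamma(\beta;y)=H(y)+H^*(\beta)-\langle\beta,y\rangle\ge0 .$$

Since $H$ is 1-Lipschitz,

$$\|\beta\|_1\le1,\qquad|\Gamma(\beta;y)-\Gamma(\beta;y')|\le2\|y-y'\|_\infty. \tag{1}$$

**Definition 2.2.** A point $\theta$ is *$(\epsilon,\delta)$-stationary* if some $\beta\in\mathcal B$ satisfies

$$\Big\|\sum_i\beta_i\nabla L_i(\theta)\Big\|\le\epsilon\qquad\text{and}\qquad\Gamma(\beta;L(\theta))\le\delta .$$

At an $(\epsilon,\epsilon^2)$-stationary point, the Moreau envelope of $\Phi$ has gradient norm at most $7\epsilon$ (Appendix C.3). This is the usual criterion for such problems.

**Multi-objective optimization.** Absorb positive preferences into the losses and take $H=\max$. An exact Pareto optimum (Mahapatra & Rajan, 2020) is then a Pareto optimal point at which all $L_i$ are equal. If one exists, it minimizes $\Phi$, and every minimizer has the same losses. Here $\mathcal B$ is the simplex and

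$$\Gamma(\beta;L)=\sum_i\beta_i\Big(\max_jL_j-L_i\Big).$$

Definition 2.2 thus asks for approximate Pareto stationarity with weights concentrated on nearly tied objectives. The same $H$ gives group DRO (Sagawa et al., 2020). Stochastic multi-gradient methods (Liu & Vicente, 2021; Chen, 2026) address only the gradient condition, which does not involve the loss values.

**Existing sample bounds.** A single smooth objective can be handled with $O(\epsilon^{-4})$ examples (Ghadimi & Lan, 2013), or $O(\epsilon^{-3})$ under mean-squared smoothness (Fang et al., 2018). The rate $O(\epsilon^{-4})$ extends to compositions with the expectation *outside* $H$ (Davis & Drusvyatskiy, 2019).

In our problem the expectation is inside $H$. Nonconvex-concave minimax methods then give $O(\epsilon^{-6})$ (Zhang et al., 2022). Variance-reduced prox-linear methods give $O(\epsilon^{-5})$ for Lipschitz and smooth sampled losses (Tran-Dinh et al., 2020; Zhang & Xiao, 2022). We state all rates for the unsquared norm. Recent $\Omega(\epsilon^{-6})$ lower bounds (Wu et al., 2026; Song & Xu, 2026) count oracle calls of zero-respecting algorithms on general minimax problems, and do not constrain the number of examples here.

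**Adaptive data analysis.** Dwork et al. (2015a) showed that differential privacy permits data reuse. Bassily et al. (2016) improved their bound to $\tilde O(\sqrt T/\alpha^2)$ examples for $T$ statistical queries at accuracy $\alpha$. This is the best domain-independent bound we know. Zhou et al. (2018) applied such tools to gradient descent.

On large domains, $\Omega(\sqrt T)$ examples are necessary at constant accuracy (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Placing that instance on an event of probability $\Theta(\alpha)$ gives $\Omega(\sqrt T/\alpha)$. Stronger lower bounds are known for mechanisms that must keep the whole sample representative (Nissim et al., 2018; Lyu & Talwar, 2025). Ours does not do so.

Several of our ingredients are borrowed.

- Updating a hypothesis only when a private test fails comes from private multiplicative weights (Hardt & Rothblum, 2010) and the reusable holdout (Dwork et al., 2015b).
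- Liu et al. (2021) reweight one sample to imitate another.
- Lemma C.1 is a form of target charging (Cohen & Lyu, 2023).
- Lemma C.2 is the monitor argument of Bassily et al. (2016) in multiplicative form; see also Feldman & Steinke (2017).

The new steps are to bound the number of updates by the privacy level of the pools themselves, and to iterate this bound along a cascade.

## 3 The Estimation Challenge and Its Fix

### 3.1 Drawbacks of existing loss estimators

Take $\delta=\epsilon^2$ and fix $m$. A descent method makes $T\approx\epsilon^{-2}$ steps and needs the losses to accuracy $\alpha\approx\epsilon^2$ at each one.

- Fresh batches cost $T/\alpha^2=\epsilon^{-6}$ examples.
- Variance reduction spaces the large batches $1/\epsilon$ steps apart and costs $\epsilon^{-5}$.
- Private reuse of one sample costs $\sqrt T/\alpha^2=\epsilon^{-5}$.
- Plain reuse cannot be justified by uniform convergence, which depends on the dimension even for smooth convex losses (Feldman, 2016).

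To reach $\epsilon^{-4}$, we will answer all $T$ queries at about the cost of one.

### 3.2 Reusing data through a cascade

An *analyst* chooses functions $\phi_1,\dots,\phi_T$ from examples to $[-1,1]$ and receives an answer $a_t$ after each choice. The analyst may know $P$ and use independent randomness, but learns about the sample only through the answers.

Split the sample into pools $S_0,\dots,S_D$ of $N$ examples each. Write $Pf$ for the population mean of $f$ and $P_jf$ for its mean on $S_j$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. For accuracy $\alpha$ and failure probability $\gamma$, set

$$D=\Big\lceil\log_2\frac1\alpha\Big\rceil,\qquad\tau=\frac\alpha{32D},\qquad\Lambda=C\log\frac T{\alpha\gamma},$$

$$\rho_j=\frac{2^{-j}}{16},\qquad M_j=\Big\lceil\frac{400\rho_j^2}{\tau^2}\Big\rceil,\qquad N=\Big\lceil4000\Lambda^2\Big(\frac1{\tau^2}+\frac{\sqrt T}\tau\Big)\Big\rceil, \tag{2}$$

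where $C$ is a large absolute constant.

For $1\le j\le D$, *link $j$* keeps a function $g_j$, initially zero. Its purpose is to reproduce $P_j-P_{j-1}$ by a signed reweighting of $S_0$. Its residual on a query $\phi$ is

$$r_j(\phi)=P_j\phi-P_{j-1}\phi-P_0[\operatorname{clip}(g_j)\,\phi].$$

These residuals telescope:

$$P_0\Big[\Big(1+\sum_{j=1}^D\operatorname{clip}(g_j)\Big)\phi\Big]=P_D\phi-\sum_{j=1}^Dr_j(\phi). \tag{3}$$

> **Algorithm 1 (Cascade).** On receiving a query $\phi$:
>
> 1. For $j=1,\dots,D$, repeat the following test until it returns $s=0$.
>    - Draw $s\in\{-1,0,1\}$ with probability proportional to $\exp\big(\frac\Lambda\tau(s\,r_j(\phi)-2\tau|s|)\big)$.
>    - If $s\ne0$, update $g_j\leftarrow g_j+s\tau\phi$. Abort if link $j$ has now been updated $M_j$ times in total.
> 2. Return the left side of (3) plus Laplace noise of scale $(D+1)\tau/\Lambda$.

Only the values of $g_j$ on $S_0$ need to be stored.

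**Theorem 3.1.** *Let $\alpha,\gamma\in(0,1/2]$. For every $P$ and every analyst making $T$ queries with values in $[-1,1]$, with probability at least $1-\gamma$, Algorithm 1 does not abort and $|a_t-P\phi_t|\le\alpha$ for all $t$. It uses*

$$O\left(\Big(\frac{\log^3(1/\alpha)}{\alpha^2}+\frac{\sqrt T\log^2(1/\alpha)}\alpha\Big)\log^2\frac T{\alpha\gamma}\right)$$

*examples. It evaluates each query once per example and performs polynomially many arithmetic operations.*

The proof is in Appendix C.1. It rests on three facts.

1. A pool with privacy level $\rho$ reproduces the means of bounded nonnegative functions up to a factor $1\pm3\rho$ and a small additive error.
2. A discrepancy of that size is absorbed in $O(\rho^2/\tau^2)$ updates, however many queries are asked.
3. That many updates expose the next pool only at level $\tilde O(\rho/(N\tau^2))$, which is at most $\rho/2$.

After $D$ halvings, the last pool is accurate to within $\alpha$, and (3) transfers its accuracy to the answers. The number of queries affects only the first pool, up to logarithms. That pool needs just a constant privacy level, which costs $\tilde O(\sqrt T/\alpha)$ examples.

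## 4 Pareto Optimization with Reused Data

### 4.1 The optimizer

We combine the cascade with a first-order trust-region step of the kind analyzed by Cartis et al. (2011). The step discounts any imbalance that could be due to estimation error. Gradients are estimated from examples outside the cascade.

> **Algorithm 2.** Set $\eta=\epsilon/3$, $K=\lfloor18/\epsilon^2\rfloor+1$ and $\theta_0=0$. Start a cascade with $T=mK$, accuracy $\delta/8$ and failure probability $\gamma/2$. Draw one further example $\xi_0$. For $k=0,\dots,K-1$:
>
> 1. For each $i$, submit the query $\ell_i(\theta_k;\cdot)-\ell_i(\theta_k;\xi_0)$. Add $\ell_i(\theta_k;\xi_0)$ to the answer to obtain $v_i$.
> 2. Estimate each $\nabla L_i(\theta_k)$ to accuracy $\eta$, as in Appendix C.2. Let $\hat J$ have these estimates as its rows.
> 3. Solve the convex program
> $$\min_{\|z\|\le\eta}\ \sup_{\beta\in\mathcal B}\Big\{\langle\beta,\hat Jz\rangle-\big(\Gamma(\beta;v)-\delta/4\big)_+\Big\}. \tag{4}$$
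> 4. If its value exceeds $-2\eta^2$, return $\theta_k$. Otherwise set $\theta_{k+1}=\theta_k+z$ for a minimizer $z$.

For $H=\max$, (4) can be written as a second-order cone program.

### 4.2 Theoretical discussions and practical considerations

**Theorem 4.1.** *Let $\epsilon,\gamma\in(0,1/2]$ and $\epsilon^2\le\delta\le1$. Under Assumption 2.1, Algorithm 2 returns an $(\epsilon,\delta)$-stationary point with probability at least $1-\gamma$, using*

$$n=\tilde O\Big(\frac1{\epsilon^4}+\frac1{\delta^2}+\frac{\sqrt m}{\epsilon\delta}\Big)$$

*examples. Under mean-squared smoothness, the first term improves to $\epsilon^{-3}$. Each example is evaluated at $O(\epsilon^{-2})$ parameter vectors. None of these bounds depends on $d$.*

**Proposition 4.2.** *Let $H=\max$, $m\ge2$, $\epsilon\le1/2$ and $\delta\le1/12$. An algorithm that finds an $(\epsilon,\delta)$-stationary point with probability $2/3$ on every mean-squared smooth instance of Assumption 2.1 needs $\Omega(\delta^{-2})$ examples, whatever its running time. For $\delta=\epsilon^2$, this also holds if it only has to make the Moreau envelope gradient at most $\epsilon$.*

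For small $\epsilon$, these results determine the sample complexity of exact Pareto stationarity in two regimes.

| Setting | Tolerance | Number of objectives | Sample complexity |
|---|---|---|---|
| Assumption 2.1 | $\delta=\epsilon^2$ | $2\le m\le\epsilon^{-2}$ | $\tilde\Theta(\epsilon^{-4})$ |
| With mean-squared smoothness | $\epsilon^2\le\delta\le\epsilon^{3/2}$ | $2\le m\le\epsilon^2/\delta^2$ | $\tilde\Theta(\delta^{-2})$ |

The $O(\epsilon^{-5})$ bounds cited in Section 2 do not assume bounded fluctuations. The improvement in the exponent persists without (A3) if the sampled losses are Lipschitz.

**Corollary 4.3.** *Replace (A3) by the assumption that every $\ell_i(\cdot;\xi)$ is 1-Lipschitz and $\operatorname{Var}\ell_i(\theta;\xi)\le1$ for all $\theta$. Then $\tilde O(\sqrt m\,\epsilon^{-4})$ examples suffice to find an $(\epsilon,\epsilon^2)$-stationary point with probability at least $1-\gamma$.*

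The proofs are in Appendices C.2–C.4.

**The objectives of PAIR.** IRMv1 and V-REx are convex functions of expectations, so they can be placed inside $H$. Let $L$ list the environment risks $R_e$ and their derivatives $G_e$ with respect to the scalar classifier of IRMv1. For preferences $p_0,p_1,p_2$, take

$$H=\max\Big\{p_0\operatorname{mean}_eR_e,\ \ p_1\sum_eG_e^2,\ \ p_2\operatorname{Var}_eR_e\Big\}.$$

If $L$ is bounded, the subgradients of $H$ on its range have $\ell_1$ norm at most some $A$. The infimal convolution of $H$ with $A\|\cdot\|_\infty$ is $A$-Lipschitz, lies below $H$ and agrees with it on that range. Its imbalance therefore bounds that of $H$. Theorem 4.1 applies after rescaling, provided the statistics $R_e,G_e$ satisfy Assumption 2.1. No unbiased nonnegative estimator of either penalty is needed.

**Model selection.** Theorem 3.1 also applies to selecting models by their loss values. Under (A3), it scores $K$ adaptively proposed models to accuracy $\delta$ from $\tilde O(\delta^{-2}+\sqrt{mK}/\delta)$ held-out examples. The proposals must depend on the held-out data only through the reported answers.

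## 5 Conclusion

Loss estimation dominates the existing sample bounds for preference-aware nonconvex optimization. Under Assumption 2.1, and for up to $\epsilon^{-2}$ objectives, data reuse reduces its cost at tolerance $\epsilon^2$ to that of evaluating a single model, up to logarithmic factors. This gives the optimal exponent four for exact Pareto stationarity.

# Appendix

## A Notations

The notation $\tilde O$ hides powers of logarithms of $m$, $T$ and the inverse accuracy and failure parameters. Unmarked norms are Euclidean. We write $f_+$ and $f_-$ for the positive and negative parts of $f$. All maps are assumed measurable.

Two samples are *neighbors* if they differ in one example. A randomized map $\mathcal A$ is *$(\rho,\nu)$-private* if

$$\Pr[\mathcal A(S)\in E]\le e^\rho\Pr[\mathcal A(S')\in E]+\nu$$

for all neighbors $S,S'$ and all events $E$. We use two standard facts. Post-processing preserves privacy, and the parameters add under adaptive composition.

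## B Limitations and future directions

Our guarantee is first-order stationarity of the population objectives. It implies neither global Pareto optimality nor recovery of an invariant predictor.

The lower bound concerns the class in Assumption 2.1, and particular OOD objectives may be easier. Large preferences enter polynomially through rescaling. We do not claim that this dependence, or the term involving $m$, is optimal.

At $\delta=\epsilon^2$ and $m\le\epsilon^{-2}$, the algorithm makes $\tilde O(\epsilon^{-6})$ evaluations of the loss vector. We do not know how few evaluations are compatible with the optimal number of examples. The constants have not been optimized, and we report no experiments.

## C Theoretical discussions

### C.1 Proof for Theorem 3.1

We first show that only updates and answers consume privacy. We then convert privacy into multiplicative generalization, and use it to bound the number of updates.

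**Lemma C.1.** *Let $\Lambda\ge1$ and $\rho\in(0,1]$. Consider a process with a bounded number of steps. Before each step, the previous outcomes determine whether the step reads a sample $S$. Assume the following.*

1. *Given the previous outcomes, the law of a non-reading step does not depend on $S$.*
2. *The conditional laws of a reading step under neighboring samples have density ratio in $[e^{-\kappa},e^\kappa]$.*
3. *Each step has at most one designated null outcome, and on every run at most $W$ reading steps have a non-null outcome.*

*If $W\ge\Lambda$ and $\rho\ge16\kappa\sqrt{\Lambda W}$, then the transcript is $(\rho,e^{-\Lambda})$-private.*

*Proof.* Put $a=2\Lambda/\rho\ge1$ and $\zeta=64a^2\kappa^2$. The hypotheses give $\zeta\le\Lambda/W\le1$, so $a\kappa\le1/8$.

Fix two neighbors and a history, and let $\mu,\mu'$ be the two laws of a reading step. Expectations below are under $\mu$. Let $y=d\mu'/d\mu-1$, let $I$ indicate a non-null outcome, and let $p=\mathbb EI$.

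We have $|y|\le2\kappa$, so $\mathbb E[|y|I]\le2\kappa p$. Since $\mathbb Ey=0$ and there is at most one null outcome,

$$\mathbb E[|y|(1-I)]=|\mathbb E[yI]|\le2\kappa p.$$

Hence $\mathbb Ey^2\le2\kappa\,\mathbb E|y|\le8\kappa^2p$.

For $a|y|\le1/4$, Taylor's theorem gives $(1+y)^{-a}\le1-ay+3a^2y^2$, because

$$\frac{a(a+1)}2\Big(1-\frac1{4a}\Big)^{-a-2}\le a^2(4/3)^3\le3a^2 .$$

Also $(1+y)^{-a}\ge e^{-a\kappa}\ge7/8$ and $1-e^{-\zeta}\ge\zeta/2$. Therefore

$$\mathbb E\big[(1+y)^{-a}e^{-\zeta I}\big]\le1+24a^2\kappa^2p-\frac78\cdot\frac\zeta2\,p\le1 .$$

Let $R$ be the likelihood ratio of the whole transcript under the first sample relative to the second. Non-reading steps contribute a factor of one. Applying the last inequality successively to the reading steps gives $\mathbb ER^a\le e^{\zeta W}\le e^\Lambda$. By Markov's inequality,

$$\Pr[R>e^\rho]\le e^{\Lambda-a\rho}=e^{-\Lambda}.$$

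Splitting any event according to whether $R\le e^\rho$ proves the claim. ∎

**Lemma C.2.** *Let $\Lambda\ge2$, $N\le e^{\Lambda/2}$ and $0<\rho\le1/16$. Suppose that a $(\rho,e^{-\Lambda})$-private map takes $S\sim P^N$ to a function $f$ with values in $[0,1]$. With probability at least $1-4e^{-\Lambda/2}$, the sample mean $P_Sf$ satisfies*

$$|P_Sf-Pf|\le3\rho\,Pf+\frac{6\Lambda}{\rho N}.$$

*Proof.* Take $B=\lfloor e^{\Lambda/2}\rfloor$ independent runs $(S^b,f^b)$, with scores

$$q_b=\sum_{i=1}^Nf^b(\xi_i^b)-e^{2\rho}N\,Pf^b .$$

Add a dummy run with $f^0=0$ and $q_0=0$. Select $b^*\in\{0,\dots,B\}$ with probability proportional to $e^{\rho q_b/2}$.

Given the functions, changing one example changes one score by at most one. The selection is thus $(\rho,0)$-private, and $(b^*,f^{b^*})$ is a $(2\rho,e^{-\Lambda})$-private function of the combined sample.

Fix $b\ge1$ and $i$, and replace $\xi_i^b$ by an independent copy. The resulting output has the same law as before and is independent of $\xi_i^b$. Privacy therefore gives

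$$\mathbb E\big[\mathbf 1_{b^*=b}\,f^b(\xi_i^b)\big]\le e^{2\rho}\,\mathbb E\big[\mathbf 1_{b^*=b}\,Pf^b\big]+e^{-\Lambda}. \tag{5}$$

Summing over $b$ and $i$ yields $\mathbb Eq_{b^*}\le BNe^{-\Lambda}\le1$.

The entropy of the selection is at most $\log(B+1)\le\Lambda$. Its expected score is therefore within $2\Lambda/\rho$ of the largest score, and so

$$\mathbb E\max_bq_b\le3\Lambda/\rho.$$

This maximum is nonnegative. If $\Pr[q_1>6\Lambda/\rho]$ exceeded $1/B$, the maximum would exceed $6\Lambda/\rho$ with probability more than $1/2$, a contradiction. Thus, except with probability $1/B$,

$$P_Sf\le e^{2\rho}Pf+\frac{6\Lambda}{\rho N}.$$

Inequality (5) also holds with its two expectations exchanged. Repeating the argument with the scores $e^{-2\rho}NPf^b-\sum_if^b(\xi_i^b)$ gives $P_Sf\ge e^{-2\rho}Pf-6\Lambda/(\rho N)$, except with probability $1/B$. Finally, $|e^{\pm2\rho}-1|\le3\rho$ and $2/B\le4e^{-\Lambda/2}$. ∎

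**Proof of the theorem.** From (2) we have $\tau\le\rho_D\le\alpha/16$. Hence $M_j\le401\rho_j^2/\tau^2$ and $\sum_{j=1}^DM_j\le\tau^{-2}$. There are at most $TD+\tau^{-2}$ tests. For $C$ large enough, $\Lambda\ge2$ and $N\le e^{\Lambda/2}$.

Fix the analyst's randomness. Let the transcript contain all answers *and all test outcomes*. It determines the queries and every $g_j$, as functions on the whole example space. After an abort, define the remaining queries to be zero.

*Step 1: privacy of each pool.* Fix all pools except $S_j$, and fix a history. Changing one example changes a residual by at most $4/N$. It therefore changes the log-probability of a test outcome by at most

$$\kappa=\frac{8\Lambda}{N\tau}.$$

It changes the left side of (3) by at most $2(D+1)/N$, and the log-density of an answer by at most $2\Lambda/(N\tau)\le\kappa$.

Call $s=0$ null, and call all answers non-null. The abort rule enforces the update budgets on every run.

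For $j\ge1$, the pool $S_j$ is read only by link $j$ and, if $j<D$, by link $j+1$. These have at most $2M_j$ non-null outcomes. We may take $W=802\Lambda\rho_j^2/\tau^2$, and then

$$16\kappa\sqrt{\Lambda W}\le\frac{128\cdot29\,\Lambda^2}{N\tau^2}\,\rho_j\le\rho_j .$$

The pool $S_0$ is read by every step. We may take $W=\Lambda(T+\tau^{-2})$, and then

$$16\kappa\sqrt{\Lambda W}\le\frac{128\Lambda^2}N\Big(\frac{\sqrt T}\tau+\frac1{\tau^2}\Big)\le\rho_0 .$$

By Lemma C.1, the transcript is $(\rho_j,e^{-\Lambda})$-private in $S_j$ for every $j$.

*Step 2: a good event.* The pools are independent, so Lemma C.2 applies to each one conditionally on the others. Since $6\Lambda/(\rho_jN)\le\tau/20$, any one function $f$ that is determined by the transcript and has values in $[0,1]$ satisfies

$$|P_jf-Pf|\le3\rho_jPf+\tau/20, \tag{6}$$

except with probability $4e^{-\Lambda/2}$.

Let $\Psi$ be the Huber function, defined by $\Psi(0)=0$ and $\Psi'=\operatorname{clip}$. It is 1-smooth and satisfies

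$$0\le\Psi(x)\le|x|,\qquad c|x|-\Psi(x)\le c^2/2\quad\text{for }0\le c\le1. \tag{7}$$

Let $\bar g_j$ be the final value of $g_j$, so that $|\bar g_j|\le M_j\tau$. Consider the event on which all of the following hold.

- (a) Every test with $s\ne0$ has $s\,r_j(\phi)\ge\tau$, and every test with $s=0$ has $|r_j(\phi)|\le3\tau$.
- (b) Every Laplace variable has magnitude at most $(D+1)\tau$.
- (c) For each link $j$, inequality (6) holds for $(\bar g_j)_\pm/(M_j\tau)$ on pools $j-1$ and $j$, and for $\Psi(\bar g_j)/(M_j\tau)$ on pool $0$.
- (d) For each $t$, inequality (6) holds for $(\phi_t)_\pm$ on pool $D$.

In a test, the outcome $0$ has weight one. A sign with $s\,r_j(\phi)<\tau$ has weight below $e^{-\Lambda}$. If $|r_j(\phi)|>3\tau$, the correct sign has weight above $e^\Lambda$. So each test violates (a) with conditional probability at most $3e^{-\Lambda}$.

Each Laplace variable violates (b) with probability $e^{-\Lambda}$. Conditions (c) and (d) comprise $5D+2T$ instances of (6). For $C$ large enough, a union bound gives the event probability at least $1-\gamma$. We work on this event from now on.

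*Step 3: no link exhausts its budget.* Define the potential

$$F_j(g)=(P_j-P_{j-1})g-P_0\Psi(g).$$

By (a) and the smoothness of $\Psi$, every update satisfies

$$F_j(g_j+s\tau\phi)-F_j(g_j)\ge s\tau\,r_j(\phi)-\tau^2/2\ge\tau^2/2 .$$

If link $j$ caused an abort, we would therefore have $F_j(\bar g_j)\ge M_j\tau^2/2$.

On the other hand, (c) and $\rho_{j-1}=2\rho_j$ give

$$(P_j-P_{j-1})\bar g_j\le9\rho_jP|\bar g_j|+\frac{4M_j\tau^2}{20},\qquad P_0\Psi(\bar g_j)\ge\frac12P\Psi(\bar g_j)-\frac{M_j\tau^2}{20}.$$

For $j\ge1$ we have $18\rho_j\le1$, so (7) implies

$$F_j(\bar g_j)\le\frac12P\big[18\rho_j|\bar g_j|-\Psi(\bar g_j)\big]+\frac{M_j\tau^2}4\le81\rho_j^2+\frac{M_j\tau^2}4 .$$

The two bounds force $M_j\le324\rho_j^2/\tau^2$, contrary to (2). Hence there is no abort.

*Step 4: accuracy.* The residual of a link is unaffected by updates to other links. When $\phi_t$ is answered, (a) therefore gives $|r_j(\phi_t)|\le3\tau$ for every $j$. By (3), (b) and (d),

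$$|a_t-P\phi_t|\le(D+1)\tau+3D\tau+3\rho_D+\frac\tau{10}\le6D\tau+\frac{3\alpha}{16}<\alpha .$$

The sample size is $(D+1)N$, as claimed. Each test and update takes $O(N)$ arithmetic operations, and each answer takes $O(DN)$. ∎

### C.2 Proof for Theorem 4.1

We use the following fact (Minsker, 2015). Suppose a random vector satisfies $\mathbb E\|X-\mathbb EX\|^2\le V$. Then the geometric median of means, computed from $O((1+V/u^2)\log(2/\gamma'))$ independent copies, is within $u$ of $\mathbb EX$ with probability at least $1-\gamma'$. We apply it with $\gamma'=\gamma/(4mK)$.

*Step 1: gradient estimates.* Under (A2), a fresh batch of $\tilde O(\eta^{-2})$ examples estimates all $m$ gradients at $\theta_k$ to accuracy $\eta$. The total over $K$ iterations is $\tilde O(\epsilon^{-4})$.

Under mean-squared smoothness we use a dyadic form of the estimator of Fang et al. (2018). Let $A=\lceil\log_2(1/\epsilon)\rceil$.

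- If $2^A$ divides $k$, estimate the gradients directly.
- Otherwise let $2^a$ be the largest power of two dividing $k$. Estimate $\nabla L_i(\theta_k)-\nabla L_i(\theta_{k-2^a})$ and add it to the stored estimate at $\theta_{k-2^a}$.

Use a fresh batch and accuracy $\eta/(A+1)$ in both cases. Each gradient estimate is a sum of at most $A+1$ such terms, so its error is at most $\eta$.

A sampled difference has variance at most $4^a\eta^2$, and so costs $\tilde O(4^a)$ examples. Each $a<A$ occurs at most $K/2^a$ times. The total is

$$\tilde O\big(K2^A+(1+K2^{-A})\eta^{-2}\big)=\tilde O(\epsilon^{-3}).$$

*Step 2: loss estimates.* By (A3), every query has values in $[-1,1]$. The gradient batches and $\xi_0$ are independent of the pools, so they count as the analyst's randomness. Theorem 3.1 applies with $T=mK$ and uses

$$\tilde O\big(\delta^{-2}+\sqrt{mK}/\delta\big)=\tilde O\big(\delta^{-2}+\sqrt m/(\epsilon\delta)\big)$$

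examples. With probability at least $1-\gamma$, at every iteration $\|v-L(\theta_k)\|_\infty\le\delta/8$ and all gradient errors are at most $\eta$. We work on this event.

*Step 3: descent or stationarity.* Fix an iteration. Write $L=L(\theta_k)$, and let $J$ be the true Jacobian. By (1), every $\beta\in\mathcal B$ satisfies

$$|\Gamma(\beta;v)-\Gamma(\beta;L)|\le\delta/4,\qquad\|(\hat J-J)^\top\beta\|\le\eta. \tag{8}$$

The objective in (4) is linear in $z$, which ranges over a compact ball, and concave in $\beta$. By the minimax theorem, its value is

$$-\inf_{\beta\in\mathcal B}\Big\{\eta\|\hat J^\top\beta\|+\big(\Gamma(\beta;v)-\delta/4\big)_+\Big\}.$$

If the algorithm stops, some $\beta$ makes the expression in braces smaller than $2\eta^2$. By (8),

$$\|J^\top\beta\|\le3\eta=\epsilon,\qquad\Gamma(\beta;L)\le2\eta^2+\delta/2\le\delta .$$

So $\theta_k$ is $(\epsilon,\delta)$-stationary.

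Suppose instead that it takes a step $z$. Since $\Gamma\ge0$, (8) gives $\Gamma(\beta;L)\ge(\Gamma(\beta;v)-\delta/4)_+$. Using (A1) and $H=H^{**}$,

$$\begin{aligned}\Phi(\theta_k+z)-\Phi(\theta_k)&\le H(L+Jz)-H(L)+\eta^2/2\\&=\sup_{\beta\in\mathcal B}\big\{\langle\beta,Jz\rangle-\Gamma(\beta;L)\big\}+\eta^2/2\\&\le-2\eta^2+\eta^2+\eta^2/2=-\epsilon^2/18 .\end{aligned}$$

Taking $K$ such steps would lower $\Phi$ by more than one, contrary to (A1). The algorithm therefore stops. ∎

### C.3 The Moreau criterion and proof for Proposition 4.2

**The Moreau criterion.** The function $\Phi$ is a supremum of 1-smooth functions, and so is 1-weakly convex. Its envelope

$$\bar\Phi(\theta)=\min_{\theta'}\big\{\Phi(\theta')+\|\theta'-\theta\|^2\big\}$$

has gradient $2(\theta-\theta^+)$, where $\theta^+$ is the minimizer.

Let $\beta$ certify that $\theta$ is $(\epsilon,\delta)$-stationary, and put $x=\|\theta^+-\theta\|$. Then

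$$\Phi(\theta)-x^2\ge\Phi(\theta^+)\ge\langle\beta,L(\theta^+)\rangle-H^*(\beta)\ge\Phi(\theta)-\delta-\epsilon x-x^2/2 .$$

Thus $x\le2\epsilon+\sqrt{2\delta}$, and $\|\nabla\bar\Phi(\theta)\|\le4\epsilon+3\sqrt\delta$.

**Proof of the proposition.** We use a standard two-point argument. Let $\xi\in\{\pm1/2\}$ have mean $\mu\in\{\pm3\delta\}$. For $\theta\in\mathbb R$, set

$$\ell_1(\theta;\xi)=2\epsilon\theta-\xi,\qquad\ell_2=\dots=\ell_m=-\ell_1 .$$

All the assumptions hold, and $\Phi(\theta)=|y|$ with $y=2\epsilon\theta-\mu$.

A weighted gradient of norm at most $\epsilon$ forces $\beta_1\in[1/4,3/4]$. The imbalance is then at least $|y|/2$, so stationarity requires $|y|\le2\delta$.

Likewise, $|\bar\Phi'(\theta)|=\min\{|y|/\epsilon,\,2\epsilon\}$. The Moreau criterion therefore requires $|y|\le\epsilon^2$, which equals $\delta$ in that case.

Under either criterion, a successful output has the same sign as $\mu$. Success with probability $2/3$ thus requires the two laws of the sample to be at total variation distance at least $1/3$. Their Kullback–Leibler divergence is at most $192n\delta^2$. Pinsker's inequality gives $n\ge1/(864\delta^2)$. ∎

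### C.4 Proof for Corollary 4.3

Only the loss estimates change. We need them to accuracy $\epsilon^2/8$.

First estimate $L(0)$ to accuracy $\epsilon^2/16$ in each coordinate by a median of means. This takes $\tilde O(\epsilon^{-4})$ separate examples, with failure probability $\gamma/4$. It remains to construct vectors $w_k$ with

$$\|w_k-(L(\theta_k)-L(0))\|_\infty\le\epsilon^2/16, \tag{9}$$

starting from $w_0=0$.

Run the cascade on *blocks* of $b=\lceil16\epsilon^{-2}\log(1000/\epsilon^3)\rceil$ independent examples, with $T=mK$, accuracy $\epsilon/64$ and failure probability $\gamma/2$. At iteration $k\ge1$ and for objective $i$, let $Y$ be the block average of $\ell_i(\theta_k;\xi)-\ell_i(0;\xi)$. Submit the query

$$\operatorname{clip}\Big(\frac{Y-w_{k-1,i}}{2\epsilon}\Big).$$

On receiving the answer $a$, set $w_{k,i}=w_{k-1,i}+2\epsilon a$. These queries always lie in $[-1,1]$, so Theorem 3.1 applies.

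We verify (9) by induction. Every iterate satisfies $\|\theta_k\|\le(K-1)\eta\le6/\epsilon$. The summands of $Y$ are thus bounded by $6/\epsilon$, and their variance is at most $4$. For an independent block, Bernstein's inequality gives

$$\Pr\big[|Y-\mathbb EY|>\epsilon\big]\le2e^{-b\epsilon^2/16}\le\epsilon^3/500 .$$

By the induction hypothesis and the Lipschitz assumption,

$$|\mathbb EY-w_{k-1,i}|\le\eta+\epsilon^2/16\le\epsilon.$$

Clipping therefore occurs only on the event just bounded. Since $|Y-w_{k-1,i}|\le13/\epsilon$, it biases $w_{k,i}$ by at most $13\epsilon^2/500\le\epsilon^2/32$. The cascade adds an error of at most $2\epsilon\cdot\epsilon/64=\epsilon^2/32$. This proves (9).

The cascade uses $\tilde O(\sqrt m\,\epsilon^{-2})$ blocks, which is $\tilde O(\sqrt m\,\epsilon^{-4})$ examples. Steps 1 and 3 of Appendix C.2 apply unchanged. ∎
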